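# Stochastic Bin Packing of Bernoulli Items with Departures: Tight Bounds and the Value of Migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloud tasks have uncertain loads, and they terminate. We study online packing of independent scaled Bernoulli items that arrive and depart. At all times each bin may overflow with probability at most $\alpha$, and the cost is the peak number of bins. Let $\alpha$ be small and $L=\ln(1/\alpha)$. We prove that without migration the optimal competitive ratio is $\Theta(\sqrt{L/\ln L})$. The lower bound holds even for randomized algorithms that know the departure times. With extra capacity $\varepsilon\le1$ and $\rho$ amortized migrations per arrival, the optimal asymptotic ratio is $\Theta(\min\{\sqrt{L/\ln L},1/\varepsilon,1/\rho\})$ whenever $\rho\le L^{-\delta}$, for any fixed $\delta>0$. For the remaining $\rho\le1$ the formula holds up to a factor $O(\ln^2L/\ln\ln L)$. In particular, one migration per arrival improves the ratio exponentially. The analysis of migration reduces to a question about sums of unit fractions.

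## 1 Introduction

A cloud scheduler saves machines by relying on tasks not all being busy at once. Stochastic Bin Packing (SBP) models this: item sizes are independent random variables, and each bin may overflow with probability at most $\alpha$. A task that alternates between idling and working is a scaled Bernoulli item.

For such items, Kleinberg, Rabani and Tardos [12] obtained the ratio $O(K)$, where
$$L=\ln(1/\alpha),\qquad K=\sqrt{L/\ln L}.$$
Kanas and Rzadca [11] gave an online algorithm, RPAP, with an explicit ratio of order $\alpha^{-1/2}$. They point out that no ratio independent of $\alpha$ is known, and they list departures among the features missing from the model.

We show that these two issues are connected. Once tasks depart, every online algorithm without migration loses a factor of order $K$. A few long-lived tasks left on a machine make it nearly useless for tasks of a slightly different size, even though the machine is almost empty. We also quantify how much migration repairs this.

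**Our results, for sufficiently small $\alpha$ and for the peak number of bins, are as follows.**

- With capacity $1+\varepsilon$ and $\rho$ migrations per arrival, where $\varepsilon,\rho\in[0,1]$, every online algorithm has ratio $\Omega(\min\{K,1/\varepsilon,1/\rho\})$. Randomization and known departure times do not help (Theorem 3).
- Without migration, a deterministic algorithm has ratio $O(\min\{K,1/\varepsilon\})$, which is therefore optimal (Theorem 1).
- With unit capacity and $0<\rho\le1$, a deterministic algorithm has ratio $O(\rho^{-1}\ln^2L/\ln\ln L)$, with an additive term $O(L\log n)$ on $n$ items. For $\rho\le L^{-\delta}$ its ratio is $O_\delta(1/\rho)$ (Theorem 2).

We know of no earlier lower bound for Bernoulli items with departures that grows with $1/\alpha$ and applies to all online algorithms.

## 2 Related work

For static SBP, Goel and Indyk [9] and Li and Yuan [14] give approximation schemes that relax the constraints. Gaussian items admit constant online ratios [2]. For Bernoulli items, $\Omega(\alpha^{-1/2})$ lower bounds are known for two restricted families: algorithms using a single effective size [12], and Any-Fit algorithms [11].

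Deterministic items with departures admit a constant ratio without migration [3]. Bounded migration improves the constant [7, 10]. Mellou, Molinaro and Zhou [15] study migration rates below one for a different objective, the total active time of bins. Our Lemma 5 follows their idea of emptying sparse bins within size classes.

Erdős and Graham [5] asked how closely a multiset of unit fractions with a large total must approximate 1 from below. The best bound we know of is Korsky's [13].

**Our approach compared to earlier work.** The algorithm uses the three groups of RPAP [11] and the effective bandwidths of [12]. Theorem 1 is essentially the bound of [12] carried over to departures. The main contributions are the lower bound and the analysis of migration.

Lemma 6(a) is the analogue of Korsky's theorem for approximation from above. We borrow his merging of equal fractions and his use of divisors of integers near a frequency. We replace his random subsum by the sumset growth argument of Erdős and Heilbronn [6] and Olson [16]. This also gives the constant bound in Lemma 6(b), which the tight trade-off needs. The first part of Lemma 8 parallels known bounds on cross numbers [8]. The bisection in Section 7 is modeled on adaptive constructions of item sizes [1].

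## 3 Problem formulation and notation

The input has $n\ge2$ items, each with an arrival time and a departure time. Item $i$ has size $s_i\in(0,1]$ with probability $p_i$, in which case it is *on*, and size 0 otherwise. Items are independent. A set of items is *viable for capacity $c$* if its total size exceeds $c$ with probability at most $\alpha$. The default is $c=1$. Subsets of viable sets are viable.

An online algorithm learns $(p_i,s_i)$ on arrival and places the item in a bin. Its bins must stay viable for capacity $1+\varepsilon$. At each arrival or departure it may migrate items between bins. It has *migration rate* $\rho$ if the (expected) number of migrations never exceeds $\rho$ times the number of arrivals so far.

Let $ALG$ be the largest number of nonempty bins after any event. Let $OPT$ be the maximum, over times $t$, of the least number of viable unit bins that hold the items present at $t$. The algorithm has *ratio* $r$ if
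$$\mathbb E\,ALG\le r\cdot OPT+o(n)$$
on all inputs. The additive term may depend on $\alpha,\varepsilon,\rho$.

Throughout, $\alpha$ is below a small absolute constant, $\varepsilon,\rho\in[0,1]$, and $1/0=\infty$. Hidden constants are absolute unless subscripted. We use one result of Kanas and Rzadca [11, Lemma 6]: every viable set satisfies
$$\sum_i p_is_i\le\frac{1+\alpha}{1-\alpha}\le3.\tag{1}$$

## 4 Dynamic Poisson Packing Algorithm

Dynamic Poisson Packing (DPP) has an integer parameter $\kappa\ge2$ and two modes. The *exact* mode has capacity $c=1$ and requires $\kappa\ge2K$. The *augmented* mode has $c=1+2/\kappa$.

An item is *small* if $s_i\le1/\kappa$. Otherwise it has a *class* $k\in\{2,\dots,\kappa\}$, defined by $1/k<s_i\le1/(k-1)$. Put
$$\gamma_i=\begin{cases}1/k&\text{in class }k,\\ s_i/(1+1/\kappa)&\text{if small,}\end{cases}\qquad q_i=p_i\alpha^{-\gamma_i},\qquad v_i=\gamma_i\min(1,q_i).$$
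Note that $s_i/2\le\gamma_i<s_i$. We call $v_i$ the *volume* of the item.

Each arriving item receives a group and a weight $w_i$.

- **Confident items** have $q_i>1/e$. They form one group, with $w_i=s_i$.
- **Standard items** have a class $k$ and $q_i\le1/e$. They form one group per class, with $w_i=eq_i/k$.
- **Minor items** are small and have $q_i\le1/e$. They are grouped by a number $x$, and
$$w_i=p_i(e^{\theta s_i}-1)/x,\qquad \theta=(L+x)/c.$$

In augmented mode all minor items have $x=L/(\kappa+1)$. In exact mode, let $J\ge0$ be the least integer with $2^J\kappa\ge L$. A minor item then has $x=2^j\kappa$, where $j\le J$ is the largest integer with $2^j\kappa\le1/s_i$.

Different groups never share a bin. Within a group, each bin has total weight at most 1. This is maintained by one of two procedures.

**Stay.** An item of weight above $1/2$ gets a private bin. The other items are packed by Any-Fit, which opens a bin only if the item fits in none of their nonempty bins. Nothing migrates.

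**Move($\rho$).**

1. An arriving item takes the least positive integer $\sigma$ not held by another present item. If $w_i\le1/(2\sigma^2)$, it goes to a single spare bin.
2. Otherwise its *level* is the $j\ge0$ with $2^{-j-1}<w_i\le2^{-j}$, and it goes to the open bin of that level.
3. Once an open bin has received $2^j$ items in total, it is closed and a new one is opened.
4. Whenever a closed bin holds at most $\rho2^{j-1}$ items, they migrate one by one to the open bin of their level.

If $\rho>0$, the standard groups with $k>1/\rho$ use Move($\rho$). All other groups use Stay.

## 5 Proof of Correctness

**Lemma 1.** *A set of items from one group with total weight at most 1 is viable for capacity $c$.*

*Proof.* Confident items cannot overflow.

For standard items of class $k$ we have $\sum p_i\le(k/e)\alpha^{1/k}$. An overflow needs $k$ items to be on. This has probability at most $(\sum p_i)^k/k!\le\alpha$.

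For minor items with total size $B$ we have $\mathbb Ee^{\theta B}\le\exp(\sum p_i(e^{\theta s_i}-1))\le e^x$. Hence $\mathbb P(B>c)\le e^{x-\theta c}=\alpha$. ∎

**Lemma 2.** *All weights are at most 1. Confident and standard items have $w_i\le2ev_i$. Minor items have $w_i\le2\kappa v_i$ in augmented mode and $w_i\le16e^{L/\kappa^2}v_i$ in exact mode.*

*Proof.* The claims for confident and standard items follow from the definitions. For minor items, $v_i=\gamma_iq_i$.

In augmented mode $\theta=\kappa x$ and $\theta s_i=L\gamma_i$. Since $e^y-1\le ye^y$, we get $w_i\le\kappa s_iq_i\le\min(1,2\kappa v_i)$.

In exact mode with $j<J$ we have $s_i\le1/x<2s_i$ and $Ls_i\le L\gamma_i+L/\kappa^2$. So $w_i\le e^{1+L/\kappa^2}q_i/x$. This is at most $4e^{1+L/\kappa^2}v_i$. It is also at most $L^{1/4}/\kappa\le1$, because $\kappa\ge2K$.

For $j=J$ we have $\theta\le2x$ and $\theta s_i\le2$. Since $e^y-1\le4y$ on $[0,2]$, we get $w_i\le8p_is_i\le\min(1,16v_i)$. ∎

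Both procedures respect the weight limit; for the spare bin, use $\sum_\sigma1/(2\sigma^2)<1$. So all bins of DPP are viable for capacity $c$ at all times.

## 6 Competitive Ratio

If every viable bin contains weight at most $W$ of some kind of items, then the total weight of such items never exceeds $W\cdot OPT$. We therefore start by bounding the volume of a viable bin.

### 6.1 The volume of a viable bin

The next lemma turns this into a deterministic question.

**Lemma 3.** *Let $\mathcal B$ be viable and $M\ge1$. Suppose that every $A\subseteq\mathcal B$ with $\sum_A\gamma_i\ge M$ contains a set $T$ with*
$$\sum_Ts_i>1,\qquad\sum_T\gamma_i\le1+1/L.$$
*Then $\mathcal B$ has volume $O(M)$.*

*Proof.* Items with $\gamma_i<2/L$ have $v_i\le e^2p_is_i$, so by (1) their total volume is $O(1)$. Discard them, and suppose the rest have volume at least $8e^2M$.

Give each item two independent coins. It is *selected* with probability $e^{-2}\min(1,q_i)$, and it *fires* with probability $e^2\alpha^{\gamma_i}\le1$. The product is at most $p_i$. So we may couple the coins with the items in such a way that every selected item that fires is on.

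Let $Y$ be the sum of $\gamma_i$ over the selected items. Then $\mathbb EY\ge8M$ and $\operatorname{Var}Y\le\mathbb EY$. By Chebyshev's inequality, $Y\ge M$ with probability at least $1/2$.

On this event, choose $T$ among the selected items as in the hypothesis. Necessarily $|T|\ge2$. Conditionally on the selection, all of $T$ fires with probability at least $e^4\alpha^{1+1/L}=e^3\alpha$. So $\mathcal B$ overflows with probability at least $e^3\alpha/2>\alpha$, a contradiction. ∎

**Corollary 1.** *In a viable bin, the items of any one class have volume $O(1)$, and so do the small items.*

*Proof.* Take $M=1$. For class $k$, let $T$ consist of $k$ items. For small items, let $T$ be a minimal set with $\sum_Ts_i>1$. Then $\sum_Ts_i\le1+1/\kappa$, so $\sum_T\gamma_i\le1$. ∎

### 6.2 Packing without migration

**Lemma 4.** *If the total weight of a group never exceeds $W$, then Stay never uses more than $4W+1$ bins.*

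*Proof.* There are at most $2W$ private bins. When Any-Fit opens a bin, each of its other nonempty bins has weight above $1/2$. ∎

**Theorem 1.** *Without migration, DPP achieves $ALG=O(K)\cdot OPT$ with unit capacity, and $ALG=O(1/\varepsilon)\cdot OPT$ with capacity $1+\varepsilon$ for $0<\varepsilon\le1$.*

*Proof.* We combine Lemmas 2 and 4 with Corollary 1. A viable bin has volume $O(\kappa)$, so the confident group uses $O(\kappa)\cdot OPT$ bins. Each of the $\kappa-1$ standard groups uses $O(OPT)$ bins.

For unit capacity, use exact mode with $\kappa=\lceil2K\rceil$. There are $O(\ln L)$ minor groups, each using $O(L^{1/4})\cdot OPT$ bins, and $L^{1/4}\ln L=O(K)$.

For capacity $1+\varepsilon$, use augmented mode with $\kappa=\lceil2/\varepsilon\rceil$. The single minor group uses $O(\kappa)\cdot OPT$ bins. ∎

### 6.3 Packing with migration

Stay pays for the peak weight of each class, although the peaks may occur at different times. Move pays only for the current weight.

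**Lemma 5.** *For $0<\rho\le1$, Move($\rho$) has migration rate $\rho$. When the current weight is $W$, it uses at most $4W/\rho+O(\log n)$ bins.*

*Proof.* A closed bin of level $j$ has received $2^j$ placements and causes at most $\rho2^{j-1}$ migrations. After $a$ arrivals and $m$ migrations there have been at most $a+m$ placements. So $m\le\rho(a+m)/2$, which gives $m\le\rho a$. In particular, the procedure terminates at every event.

After an event, every nonempty closed bin has weight above $\rho/4$. Items outside the spare bin have weight above $1/(2n^2)$, so there are $O(\log n)$ open bins. ∎

It remains to bound the volume of many classes together. For a finite multiset $A$ of positive integers, define its *mass* as $\mu(A)=\sum_{k\in A}1/k$. The following lemma is proved in the appendix.

**Lemma 6.** *Let $N\ge3$. Let $A$ be a multiset of integers in $[2,N]$ with no submultiset of mass in $[1,1+1/N]$.*

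*(a) We have $\mu(A)=O(\ln^2N/\ln\ln N)$.*

*(b) If $\delta>0$ and all elements are at least $N^\delta$, then $\mu(A)=O_\delta(1)$.*

**Theorem 2.** *For $0<\rho\le1$, DPP in exact mode with $\kappa=\lceil L\rceil$ has migration rate $\rho$ and*
$$ALG\le O(H/\rho)\cdot OPT+O(L\log n),\qquad H=\frac{\ln^2L}{\ln\ln L}.$$
*If $\rho\le L^{-\delta}$ for some $\delta>0$, then $H$ can be replaced by a constant depending only on $\delta$.*

*Proof.* Consider the items of classes $k>1/\rho$ in a viable bin, and put $N=\kappa$. By Lemma 6(a), any subset of them whose sum of $\gamma_i$ is at least a large constant times $H$ contains a set $T$ with $\sum_T\gamma_i\in[1,1+1/N]$. Since $s_i>\gamma_i$, we have $\sum_Ts_i>1$. By Lemma 3, these items have volume $O(H)$.

If $\rho\le L^{-\delta}$, these classes exceed $N^{\delta/2}$. Lemma 6(b) then gives the same conclusion with a constant $H\ge1$ depending only on $\delta$.

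So the groups using Move have combined weight $O(H)\cdot OPT$ at every time. By Lemma 5 they use $O(H/\rho)\cdot OPT+O(L\log n)$ bins.

At most $1/\rho$ standard groups use Stay, and each needs $O(OPT)$ bins. The same holds for the single minor group, since $J=0$ and $L/\kappa^2\le1$. Finally, a viable bin has total volume $O(H+1/\rho)$, so the confident group uses $O(H+1/\rho)\cdot OPT$ bins. ∎

Without departures this algorithm never migrates. The lower bound of the next section is therefore caused by the departures.

## 7 Dependence on the maximal overflow probability

Let
$$R^*=\min\{K,1/\varepsilon,1/\rho\},\qquad R=\lfloor R^*/20\rfloor,$$
and suppose for now that $R\ge2$. For $k\in\{4R,\dots,5R-1\}$, an item of *type* $k$ has size $1/k$ and probability $\alpha^{1/(k+1)}/R^2$. A bin can hold about $R^3$ items of one type, but it cannot hold $5R$ items of each of two types.

**Lemma 7.**

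*(a) Any $R^3$ items of one type are viable for capacity 1.*

*(b) No $15R^3$ items of one type are viable for capacity $1+\varepsilon$.*

*(c) No set with $5R$ items of each of two types is viable for capacity $1+\varepsilon$.*

*Proof.* (a) An overflow needs $k+1$ items to be on. This has probability at most $\alpha R^{k+1}/(k+1)!\le\alpha\,(eR/(k+1))^{k+1}\le\alpha$.

(b) Let $z=\alpha^{1/(k+1)}$, so that $z\le1/2$. Form $k+1$ disjoint blocks of $3R^2$ items. Each block contains an item that is on with probability at least $1-e^{-3z}>z$. With probability above $\alpha$ all blocks do. The load is then at least $1+1/k>1+\varepsilon$.

(c) Let the types be $j<k$, and put $d=1/j-1/k$. Then $1/(25R^2)\le d\le1/(20R)$. Also $\varepsilon\le1/(20R)$, so $b=\lfloor\varepsilon/d\rfloor+1$ is at most $k$.

Take $b$ items of type $j$ and $k-b$ items of type $k$. When all are on, their load is $1+bd>1+\varepsilon$. Since $bd\le\varepsilon+d\le1/(10R)$,
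$$\frac b{j+1}+\frac{k-b}{k+1}\le1-\frac1{k+1}+bd\le1-\frac1{10R}.$$
So they are all on with probability at least
$$R^{-2k}\alpha^{1-1/(10R)}\ge\alpha\exp\Big(\frac L{10R}-10R\ln R\Big).$$
This exceeds $\alpha$, because $R\le K/20$ implies $100R^2\ln R<L$. ∎

**Theorem 3.** *Every online algorithm with capacity $1+\varepsilon$ and migration rate $\rho$ has ratio $\Omega(R^*)$. This holds for randomized algorithms that learn each departure time on arrival, and even against an offline packing that never migrates.*

*Proof.* Deterministic items of size 1 force a ratio of at least $1/2$, so we may assume $R\ge2$. We construct a random input that does not depend on the algorithm.

**The input.** Let $G$ be a large integer and $m=R^3G$. There is one phase for each type, in which $m$ items of that type arrive. Each item is independently *long* with probability $1/R$, and *short* otherwise.

Each phase has an open time window. Its items arrive one by one in the first half of the window. Let $I$ initially be the second half. Each item's departure time is the midpoint of the current $I$. Then $I$ is replaced by its left half if the item is long, and by its right half if it is short. The interior of the final $I$ is the next window.

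Throughout the next window, all long items so far are present and all short items so far have left. Moreover, an item's departure time depends only on earlier labels. Its own label is therefore independent of everything the algorithm knows when placing it.

**The offline cost.** By Lemma 7(a), the short items fit in $G$ bins, which are reused in every phase. Pack the long items of each type separately, $R^3$ per bin. This packing never migrates, and its expected cost is at most $2G+R$.

**The online cost.** Fix a time $\tau$ in the window following the last phase. Let $M_k$ count the migrations of type $k$ items before $\tau$. Let $Z_k$ count the bins holding at least $5R$ items of type $k$ at time $\tau$. By Lemma 7(c),
$$\sum_kZ_k\le ALG.$$

Fix $k$. The *home* of an item is the bin where it is first placed. Call a type $k$ item *early* if it is among the first $15R^3$ items of that type with its home. No type $k$ item departs before the last one arrives. So by Lemma 7(b), at most $M_k$ items are not early.

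Let $x_b$ count the early items with home $b$, and let $S_b$ count the long ones among them. Since each label is independent of the history up to the placement, $S_b-x_b/R$ is a sum of martingale differences. Hence $\mathbb E(S_b-x_b/R)^2\le\mathbb Ex_b/R$. As $x_b/R\le15R^2$,
$$(S_b-30R^2)^+\le\frac{(S_b-x_b/R)^2}{15R^2}.$$
So the excess $E_k=\sum_b(S_b-30R^2)^+$ has expectation at most $m/(15R)$.

Every long item of type $k$ falls under one of four cases:

- It is not early. There are at most $M_k$ such items.
- It has migrated. There are at most $M_k$ such items.
- At time $\tau$ its bin has fewer than $5R$ items of type $k$. There are at most $5R\cdot ALG$ such items.
- It is early, and its home is one of the $Z_k$ bins. There are at most $30R^2Z_k+E_k$ such items.

Sum over the $R$ types and take expectations. The expected number of long items is $m$, and $\mathbb E\sum_kM_k\le\rho Rm\le m/20$. Thus
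$$m\le\frac m{10}+35R^2\,\mathbb E\,ALG+\frac m{15},$$
which gives $\mathbb E\,ALG\ge RG/42$. The input has $n=R^4G$ items, so the additive term is $o(G)$. Letting $G\to\infty$ shows that the ratio is at least $R/84$. ∎

Choosing the best of the algorithms in Theorems 1 and 2 gives the trade-off.

**Corollary 2.** *The optimal ratio is $\Theta(\min\{K,1/\varepsilon\})$ for $\rho=0$, and $\Theta_\delta(\min\{K,1/\varepsilon,1/\rho\})$ for $\rho\le L^{-\delta}$. For every $\rho\le1$ it lies between $\Omega(R^*)$ and $O(R^*\ln^2L/\ln\ln L)$.*

## 8 Conclusions

For Bernoulli items with departures and no migration, no online ratio is independent of $\alpha$, and the order obtained by Kleinberg, Rabani and Tardos for the static problem is the optimal one. A migration rate of order $1/K$ is the threshold beyond which the order improves. These statements are asymptotic in $\alpha$, and we have not optimized the constants for practical values.

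For $\rho=L^{-o(1)}$ our bounds differ by a factor $O(\ln^2L/\ln\ln L)$. Any improvement of Lemma 6(a) would reduce this factor correspondingly.

## Appendix: Proof of Lemma 6

Let $A$ be as in Lemma 6. The copies of any one integer have mass below 1, so $\mu(A)<N$. We may therefore assume that $N$ is large, in terms of $\delta$ in case (b).

Here $p$ denotes a prime and $\omega(M)$ the number of distinct prime factors of $M$. We use three standard facts [4]:

- $M\ge(\omega(M)+1)!$.
- The sum of $\ln p/(p-1)$ over any $\omega$ distinct primes is $O(\ln(\omega+1))$.
- For every $\eta>0$, the integer $M$ has $O_\eta(M^\eta)$ divisors.

### Divisors of one integer

**Lemma 8.** *Let $B$ be a multiset of divisors of $M\ge2$ with no submultiset of mass 1. Then $\mu(B)=O(\omega(M))$ and $\sum_{k\in B}(\ln k)/k=O(\ln M)$.*

*Proof.* While some $k$ occurs at least $p$ times for a prime $p\mid k$, replace $p$ copies by one copy of $k/p$. This preserves the mass and creates no new subset masses, so the element 1 never appears. At the end, each $k$ occurs fewer times than its least prime factor.

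Let $p_1<\dots<p_\omega$ be the primes dividing $M$. Sorting the elements by least prime factor and using $p_i\ge\max(2,2i-1)$ gives
$$\mu(B)\le\sum_{j=1}^\omega\prod_{i=j}^\omega\Big(1-\frac1{p_i}\Big)^{-1}=\sum_{j=1}^\omega O\big(\sqrt{\omega/j}\big)\le C_0\omega$$
for an absolute constant $C_0$.

Return to the original $B$, and let $g\mid M$. Apply the bound just proved to the quotients $k/g$. It shows that any collection of multiples of $g$ in $B$ with mass above $C_0\omega/g$ has a part of mass exactly $1/g$. We cannot extract $g$ disjoint such parts. So the multiples of $g$ in $B$ have mass at most $1+C_0\omega/g$.

Since $\ln k=\sum_{p^a\mid k}\ln p$, where $a\ge1$,
$$\sum_{k\in B}\frac{\ln k}k\le\sum_{p^a\mid M}\Big(1+\frac{C_0\omega}{p^a}\Big)\ln p\le\ln M+O(\omega\ln(\omega+1))=O(\ln M).\qquad∎$$

Consequently, for every integer $1\le M\le N^3$, the elements of $A$ dividing $M$ have mass at most some $\Delta\ge1$, where
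$$\Delta=O(\ln N/\ln\ln N)\ \text{ in case (a)},\qquad\Delta=O_\delta(1)\ \text{ in case (b)}.$$

### An almost invariant set of subset masses

For $T\subseteq A$ define
$$U(T)=\{\mu(S):S\subseteq T\}+[-1/(2N),0].$$
Write $|\cdot|$ for Lebesgue measure. Given $U=U(T)$, let
$$\lambda(a)=|(U+a)\setminus U|/|U|.$$
This function is even, subadditive and at most 1. The set $U$ is a union of at most $2N|U|$ intervals, so $\lambda(a)\le2N|a|$.

**Lemma 9.** *There is a number $\Gamma\ge1$, with $\Gamma=O(\ln N)$ in case (a) and $\Gamma=O_\delta(1)$ in case (b), with the following property. Every $B\subseteq A$ of mass at least $\Gamma$ contains a $T$ such that $\mu(T)\le1/4$ and $\lambda(1/k)\le\Gamma/k$ for all $k\in B\setminus T$.*

*Proof.* For a parameter $\beta\in(0,1]$, choose $T\subseteq B$ maximizing $|U(T)|^\beta-4\mu(T)$. The empty set has positive value and $|U(T)|\le\mu(T)+1/(2N)$. Hence $\mu(T)\le1/4$.

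Adding $k\in B\setminus T$ multiplies $|U|$ by $1+\lambda(1/k)$. By maximality and the inequality $(1+y)^\beta\ge1+\beta y/2$ on $[0,1]$,
$$\lambda(1/k)\le\frac{\Gamma_0}k,\qquad\text{where }\Gamma_0=\frac8{\beta|U|^\beta}.\tag{2}$$

In case (a), take $\beta=1/\ln(2N)$. Since $|U|\ge1/(2N)$, we get $\Gamma_0\le8e\ln(2N)$.

In case (b), take $d=\lceil6/\delta\rceil$ and $\beta=1/(2d)$. We claim that for every positive integer $M<2N$, some $k\in B\setminus T$ has $\operatorname{lcm}(M,k)\ge N^{\delta/3}M$.

Otherwise every such $k$ equals $gh$, where $g=\gcd(k,M)$, $h<N^{\delta/3}$ and $g>N^{2\delta/3}$. Replace $h$ copies of $k$ by one copy of $g$ as often as possible. By Lemma 8, the new elements have mass $O(1/\delta)$. Each value of $k$ leaves a remainder of mass below $N^{-2\delta/3}$. By the divisor bound there are $O_\delta(N^{2\delta/3})$ such values. So $\mu(B)=O_\delta(1)$, which is impossible if $\Gamma$ is large enough. This proves the claim.

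Applying the claim repeatedly, we find $k_1,\dots,k_d\in B\setminus T$, possibly with repetitions, whose least common multiple $M$ is at least $2N$. Let
$$S=\Big\{\sum_ib_i/k_i:\ b_i\in\mathbb Z,\ 0\le b_i\le k_i/(4d\Gamma_0)\Big\}.$$
The fractions $1/k_i$ generate the group $(M^{-1}\mathbb Z)/\mathbb Z$. Cutting each range $0\le b_i<k_i$ into at most $5d\Gamma_0$ blocks covers this group by at most $(5d\Gamma_0)^d$ translates of $S$. So $S$ consists of at least $M(5d\Gamma_0)^{-d}$ multiples of $1/M$.

By (2) and subadditivity, $\lambda\le1/2$ on $S+[0,1/(4M)]$. This does not require $B$ to contain $b_i$ copies of $k_i$. On the other hand, $\int(1-\lambda(a))\,da=|U|$, so the set $\{\lambda\le1/2\}$ has measure at most $2|U|$. Therefore
$$|U|\ge\tfrac18(5d\Gamma_0)^{-d}\ge(40d\Gamma_0)^{-d}.$$
Substituting in (2) gives $\Gamma_0\le16d\sqrt{40d\Gamma_0}$. Hence $\Gamma_0=O(d^3)$. ∎

Put $D=100\Gamma$ and $\ell=1/(20D)$.

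**Lemma 10.** *If $B\subseteq A$ has mass at least $6D\Delta+1$, then the set $U=U(T)$ from Lemma 9 fills at least $85\%$ of some interval of length $\ell$.*

*Proof.* By Plancherel's theorem, $d\nu=|\widehat{\mathbf 1_U}(t)|^2\,dt/|U|$ is a probability measure, and
$$\lambda(a)=\int(1-\cos2\pi ta)\,d\nu(t).\tag{3}$$
We show that $\nu$ is concentrated on $|t|<D$.

For $k\in B\setminus T$, let $h_k(t)$ be the distance from $t$ to $k\mathbb Z$, and let $r=\lceil k/D\rceil$. If $h_k(t)\ge D$, summing a geometric series shows that the average of $\cos(2\pi tj/k)$ over $0\le j<r$ is at most $k/(2rD)\le1/2$. For these $j$, subadditivity gives $\lambda(j/k)\le\Gamma/D$. Averaging (3) yields
$$\nu\{h_k\ge D\}\le2\Gamma/D=0.02.\tag{4}$$

Now fix $t$ with $D\le|t|<N^2$. If $h_k(t)<D$, then $k$ divides one of the at most $3D$ integers at distance below $D$ from $t$. These integers are nonzero and have absolute value at most $N^3$. So such $k$ have total mass at most $3D\Delta$, which is at most half of $\mu(B\setminus T)$. Averaging (4) over $B\setminus T$ with weights $1/k$ gives
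$$\nu\{D\le|t|<N^2\}\le0.04.$$

For $|t|\ge N^2$, the average of $\cos2\pi ta$ over $a\in[0,N^{-2}]$ is at most $1/2$. On this interval $\lambda(a)\le2/N$. So $\nu\{|t|\ge N^2\}\le4/N\le0.01$.

For $|a|\le\ell$, equation (3) now gives $\lambda(a)\le(\pi/10)^2/2+2\cdot0.05<0.15$. Hence
$$\int_U|U\cap[y,y+\ell]|\,dy=|U|\int_0^\ell(1-\lambda(a))\,da\ge0.85\,\ell\,|U|,$$
and some $y$ gives the required interval. ∎

### Completing the proof

Suppose $\mu(A)\ge C\Gamma\Delta$ for a large absolute constant $C$. Discard the elements below $1/\ell$, whose mass is less than $1/\ell=2000\Gamma$. Split the rest into $B_1,B_2,B_3$, each of mass at least $6D\Delta+1$.

Lemma 10 gives sets $U_1,U_2$ built from $B_1,B_2$, which fill $85\%$ of intervals $I_1,I_2$ of length $\ell$. The numbers $z$ for which $I_1$ and $z-I_2$ overlap in length at least $\ell/2$ form a closed interval $I$ of length $\ell$. For each such $z$ the sets $U_1$ and $z-U_2$ meet, because $\ell/2>0.3\ell$. Thus
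$$I\subseteq U_1+U_2\subseteq[-1/N,1/2].$$

Add up the reciprocals of $B_3$ one at a time. The partial sums start at 0, pass 2, and increase by at most $\ell$ per step. So some $S_3\subseteq B_3$ has $1-\mu(S_3)\in I$. By the definition of $U_1$ and $U_2$, there are $S_1\subseteq B_1$ and $S_2\subseteq B_2$ with
$$\mu(S_1)+\mu(S_2)+\mu(S_3)\in[1,1+1/N].$$
This contradicts the hypothesis on $A$. Therefore $\mu(A)=O(\Gamma\Delta)$, which proves both (a) and (b). ∎
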